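# A SHARP BOUND ON THE NUMBER OF MESH DIRECTIONS NEEDED TO CERTIFY STATIONARITY IN AUGMENTED LAGRANGIAN PATTERN SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian pattern search method of Lewis and Torczon rests on one estimate: an unsuccessful poll with mesh size $\Delta$ and penalty parameter $\mu$ leaves a stationarity residual of order $\Delta/\mu$. We determine how far a richer pattern can improve this. Consider regular points of smooth problems with $m$ equality constraints and simple bounds, and let $\Delta\le\mu\le1$. The best pattern of $N$ integer directions of length at most $d^*$, chosen independently of the problem, guarantees a Karush–Kuhn–Tucker stationarity residual of exact order
$$\frac{\Delta}{\mu}\Big(N^{-\frac{m+2}{m(m+1)}}+\frac1{d^*}+\sqrt\mu\Big).$$
The constants depend on the dimension and the regularity bounds. The same formula, truncated at 1, holds on coarser meshes if $m=1$ or the constraints are affine. It can fail there for two or more nonlinear constraints. We deduce the critical growth exponent of the pattern for convergence with a mesh tolerance of order $\mu^a$, for $2/3<a<1$ in general and for $1/2<a<1$ in the two special cases.

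**Key words.** augmented Lagrangian, direct search, geometry of numbers, lower bounds, pattern search

**Subject classification.** Applied and Numerical Mathematics

## 1. Introduction

We study pattern search for the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad \ell\le x\le u, \tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, and the bounds may be infinite.

Lewis and Torczon [14] solve (1.1) by applying pattern search to the augmented Lagrangian subproblems of Conn, Gould, and Toint [9]. The trial points are $x+\Delta p$, where $p$ ranges over a pattern of integer vectors. Their key result, [14, Proposition 5.1], shows that for bounded multiplier estimates an unsuccessful poll leaves a residual $O(\Delta/\mu)$. Their stopping tolerance therefore carries a factor $\theta=O(\mu)$. They keep the patterns uniformly bounded, and they remark on the difficulty of designing a pattern for nonlinear constraints when derivatives are unknown.

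We ask what the best such pattern would achieve. Allow $N$ directions of length at most $d^*$, and put
$$\gamma=\frac{m+2}{m(m+1)},\qquad R_*=\min\{N^\gamma,\ d^*,\ \mu^{-1/2}\}. \tag{1.2}$$
Our main result, Theorem 5.2, is that at regular points the best guarantee on the Karush–Kuhn–Tucker (KKT) stationarity residual has exact order $\Delta/(\mu R_*)$. This holds for all $\Delta\le\mu\le1$, the range in which the algorithm of [14] eventually operates. In that range, for this residual, $\theta$ can be enlarged to order $\mu R_*$ and no further.

The exponent can be read as $\gamma=2/m-1/(m+1)$. In $m+1$ variables, $N$ directions miss a typical feasible line by an angle of about $N^{-1/m}$, and the penalty squares that angle. But $N$ distinct integer vectors mostly have length at least of order $N^{1/(m+1)}$, which costs the second term. The main work is to attain this rate for every Jacobian, including nearly rational ones. Polling all integer points of a cube does not attain it. With one constraint and $n=2$, the cube gains at most a factor of order $N^{1/2}$, whereas the optimal pattern gains $N^{3/2}$ until it reaches the limit $\mu^{-1/2}$.

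Theorem 5.3 gives the consequence for convergence. Suppose the mesh tolerance is of order $\mu^a$ and the pattern has $O(\mu^{-b})$ directions. Let $2/3<a<1$, or $1/2<a<1$ if $m=1$ or $c$ is affine. If $b>(1-a)/\gamma$, suitable patterns make every regular limit point a KKT point. If $b<(1-a)/\gamma$, every family of patterns containing the coordinate directions fails on some linear program in $m+1$ variables, for some admissible parameters and polling order.

These results concern mesh resolution, and we claim no saving in function evaluations. The lower bounds do not cover methods that build directions from estimated derivatives.

The relation between step size and stationarity is developed for unconstrained problems in [11] and for linear constraints in [13]. In [13] the directions conform to constraints that are known explicitly. Later penalty methods for general constraints [7, 15] still require the step size to be small relative to the penalty parameter. The recent method of Audet et al. [3] requires a frame size at most $\mu^\beta$ with $\beta>1$. It builds on mesh adaptive direct search [4], whose directions become dense in the limit. Audet [2] shows by examples that the basic convergence results for pattern search are tight. Dodangeh, Vicente, and Zhang [10] optimize the number of directions against the cosine measure in the unconstrained case. We know of no earlier sharp relation among the mesh size, the penalty parameter, and the number of integer directions.

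Our tools come from the geometry of numbers. The construction uses Banaszczyk's transference theorem [5]. For one constraint we also use the classical device of following a curve along lattice lines of nearby rational slope; see [12]. The main lower bound is a volume argument of the kind standard in metric Diophantine approximation. Our count $R^{m(m+1)/(m+2)}$ is also the order of the number of vertices of the integer hull of a ball of radius $R$ in $\mathbb R^{m+1}$ [1, 6], although we do not use that result. Mirebeau [16] designs integer stencils for a known anisotropy; here one set must serve all anisotropies of a given rank. The term $\sqrt\mu$ reflects the familiar behavior of sheared quadratics on a lattice, used for instance in [8].

## 2. The method of Lewis and Torczon

We keep the notation of [14]. Let $B=\{x:\ell\le x\le u\}$, let $A(x)$ be the Jacobian of $c$, and let
$$\Phi(x)=\Phi(x;\lambda,S,\mu)=f(x)+\lambda^Tc(x)+\frac1{2\mu}c(x)^TSc(x),$$
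where $S$ is a positive diagonal matrix. Unmarked norms are Euclidean.

A *pattern* is a finite set $\Gamma\subset\mathbb Z^n\setminus\{0\}$. The poll at $x\in B$ with mesh size $\Delta$ is *unsuccessful* if
$$\Phi(x+\Delta p)\ge\Phi(x)\quad\text{for all }p\in\Gamma\text{ with }x+\Delta p\in B. \tag{2.1}$$
When (2.1) does not hold, the search may take any feasible step of the pattern that decreases $\Phi$. When it holds, $\Delta$ is reduced.

The outer iteration has positive parameters $\mu_0,\omega_0,\eta_0,\alpha_\omega,\beta_\omega,\alpha_\eta,\beta_\eta$ and $\tau,\gamma_1<1$. We take $\mu_0\le1$. The matrices $S$ and their inverses stay bounded. Write $\alpha=\min\{\mu,\gamma_1\}$, and begin with $\mu=\mu_0$, $\omega=\omega_0\alpha^{\alpha_\omega}$, and $\eta=\eta_0\alpha^{\alpha_\eta}$.

**Step 1.** Run pattern search on $\Phi$ from the current point until a poll with $\Delta\le\theta\omega$ is unsuccessful. Call the result $x^{(k)}$. Go to Step 2 if $\|c(x^{(k)})\|\le\eta$, and to Step 3 otherwise.

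**Step 2.** Add $Sc(x^{(k)})/\mu$ to $\lambda$. Multiply $\omega$ by $\alpha^{\beta_\omega}$ and $\eta$ by $\alpha^{\beta_\eta}$. Return to Step 1.

**Step 3.** Multiply $\mu$ by $\tau$. Reset $\omega=\omega_0\alpha^{\alpha_\omega}$ and $\eta=\eta_0\alpha^{\alpha_\eta}$. Return to Step 1.

We omit the final termination test. In [14], $\theta=(1+\|\lambda\|+1/\mu)^{-1}$.

## 3. Unsuccessful polls at regular points

Let $P[\cdot]$ be the projection onto $B$ and $P(x,v)=x-P[x-v]$. We measure stationarity for (1.1) by
$$\chi(x)=\inf_{\nu\in\mathbb R^m}\|P(x,\nabla f(x)+A(x)^T\nu)\|.$$
The component $P(x,v)_j$ is $v_j$ truncated to $[x_j-u_j,\,x_j-\ell_j]$. Hence, for $\varepsilon\ge0$,
$$\min\{u_j-x_j,\,-v_j\}\le\varepsilon\ \text{ and }\ \min\{x_j-\ell_j,\,v_j\}\le\varepsilon\quad\Longrightarrow\quad|P(x,v)_j|\le\varepsilon. \tag{3.1}$$

Fix $L\ge m+1$. Let $U$ be the set of points of $B$ within distance $1/L$ of $x$. We call $x\in B$ *$L$-regular* if the following hold.

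**R1.** *The functions $f$ and $c$ are $C^2$ on $B$, and $\|\nabla f\|$, $\|\nabla^2f\|$, $\|A\|$, and each $\|\nabla^2c_i\|$ are at most $L$ on $U$.*

**R2.** *There is a set $J$ of $m$ indices such that $\ell_i+1/L\le x_i\le u_i-1/L$ for $i\in J$, and the corresponding columns of the Jacobian satisfy $\|A_J(x)^{-1}\|\le L$.*

**R3.** *The diagonal entries of $S$ lie in $[1/L,L]$.*

Nothing is assumed about $\lambda$. Unless we say otherwise, $C$ and the constants in $O(\cdot)$ depend only on $n$ and $L$, and so does the meaning of "small." We first record a local form of the estimate in [14].

**LEMMA 3.1.** *Let $\mu\le1$, let $\Gamma$ contain all the coordinate directions $\pm e_i$, and let (2.1) hold at an $L$-regular point. Then $\chi(x)\le C\Delta/\mu$. If $\Delta$ is small, then also*
$$\|c(x)+\mu S^{-1}\lambda\|\le C(\mu+\Delta),\qquad \|\nabla^2\Phi\|\le C/\mu\ \text{ on }U. \tag{3.2}$$

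*Proof.* Since $\chi(x)\le L$, we may assume that $\Delta$ is small. Put $\tilde c=c+\mu S^{-1}\lambda$. Up to a constant, $\Phi=f+\tilde c^TS\tilde c/(2\mu)$. For $i\in J$ both points $x\pm\Delta e_i$ lie in $U$, and
$$\tilde c(x\pm\Delta e_i)=\tilde c(x)\pm\Delta A(x)e_i+O(\Delta^2).$$
Thus (2.1) gives $|\tilde c(x)^TSA(x)e_i|\le C(\mu+\Delta+\Delta\|\tilde c(x)\|)$. By R2 and R3 the same bound holds for $\|\tilde c(x)\|$. Absorbing the last term proves the first part of (3.2). It follows that $\|\tilde c\|\le C$ on $U$, which gives the second part.

For any $j$, either $u_j-x_j<\Delta$ or $0\le\Delta\,\partial_j\Phi(x)+C\Delta^2/\mu$. The direction $-e_j$ is symmetric. Now apply (3.1) to $\nabla\Phi(x)$, which has the form $\nabla f(x)+A(x)^T\nu$. □

## 4. The patterns

In mesh units, a level curve of $c$ in $m+1$ variables is a graph $y=\zeta(s)$. A step $(s,y)$ changes the objective by an amount proportional to $s$, and it pays a penalty quadratic in $y-\zeta(s)$. We therefore look for a small set of integer points that comes close to every such graph.

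### 4.1. The construction

**PROPOSITION 4.1.** *For each $T\ge1$ there is $C_1=C_1(m,T)$ with the following property. For every $R\ge1$ there is a set $Y_R\subset\mathbb Z\times\mathbb Z^m$ of at most $C_1R^{1/\gamma}$ points $(s,y)$, all with $1\le s\le C_1R$ and $\|y\|\le C_1R$, for which the following holds. Let $\zeta:[0,\infty)\to\mathbb R^m$ be $C^2$, with $\zeta(0)=0$ and $\|\zeta'(0)\|\le T$. Suppose that*

*(a) $\|\zeta''\|\le T/R^2$, or*

*(b) $m=1$ and $|\zeta''|\le1/R$.*

*Then for every $\sigma\in\{-1,1\}^m$ some $(s,y)\in Y_R$ satisfies*
$$0\le\sigma_i\,(y_i-\zeta_i(s))\le C_1\sqrt{s/R},\qquad i=1,\dots,m. \tag{4.1}$$

We build one set for each case and take their union. Constants in the proof depend on $m$ and $T$. We use the following theorem of Banaszczyk [5]: if every nonzero vector in the dual of a full-rank lattice $\Lambda\subset\mathbb R^d$ has length at least 1, then every point of $\mathbb R^d$ lies within distance $d/2$ of $\Lambda$.

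*Proof for (a).* Let $Q$ be the largest power of 2 not exceeding $R^{1/(m+2)}$, and let $q\in\{1,2,4,\dots,Q\}$. Call $t\in[-T,T]^m$ *$q$-resonant* if there is $(\xi_0,\xi)\in\mathbb Z\times\mathbb Z^m$ with
$$0<\|\xi\|_\infty<q,\qquad|\xi_0+\xi^Tt|<q^2/R.$$
No $t$ is 1-resonant. Assign each $t$ to the set $E_q$, where $q$ is the largest value for which $t$ is not $q$-resonant.

Fix $q$ and put $K=R/q^2\ge1$. Partition $\mathbb R^m$ by a grid of cubes of side $q/R$. In each cube that meets $E_q$, choose a point $t\in E_q$. The lattice
$$\Lambda=\{(s/K,\ q(y-st)):(s,y)\in\mathbb Z\times\mathbb Z^m\}$$
has dual
$$\{(K(\xi_0+\xi^Tt),\ \xi/q):(\xi_0,\xi)\in\mathbb Z\times\mathbb Z^m\}.$$
Every nonzero dual vector has length at least 1. This is clear if $\xi=0$ or $\|\xi\|_\infty\ge q$, and it follows from nonresonance otherwise.

Put $\rho=(m+1)/2$ and $M=T(m+2)^2$. For each $\sigma$, choose a point of $\Lambda$ within distance $\rho$ of $(\rho+1,(M+\rho)\sigma)$, and place the corresponding $(s,y)$ in $Y_R$. Then
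$$K\le s\le(m+2)K,\qquad M\le q\sigma_i(y_i-st_i)\le M+2\rho.$$
In particular, $s\ge1$, and $s$ and $\|y\|$ are $O(R)$. If $\zeta'(0)$ lies in the same cube as $t$, then
$$\|\zeta(s)-st\|_\infty\le\frac{sq}R+\frac{Ts^2}{2R^2}\le\frac Mq.$$
Since $1/q\le\sqrt{s/R}$, this proves (4.1).

It remains to count the cubes. The set $E_Q$ meets $O((R/Q)^m)=O(R^{1/\gamma})$ of them.

For $q<Q$, every point of $E_q$ is $2q$-resonant. It therefore lies in a slab $|\xi_0+\xi^Tt|<4q^2/R$ with $0<\|\xi\|_\infty<2q$. There are $O(q^m)$ choices of $\xi$. Since $4q^2\le R$, for each $\xi$ only $O(\|\xi\|_\infty)$ values of $\xi_0$ give a slab that meets $[-T,T]^m$.

Arrange the cubes that meet $[-T,T]^m$ in $O((R/q)^{m-1})$ columns parallel to an axis $i$ with $|\xi_i|=\|\xi\|_\infty$. A slab meets $O(1+q/\|\xi\|_\infty)=O(q/\|\xi\|_\infty)$ cubes in each column. Hence $E_q$ meets
$$O\big(q^{m+1}(R/q)^{m-1}\big)=O(q^2R^{m-1})$$
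cubes. The sum over $q$ is $O(Q^2R^{m-1})=O(R^{1/\gamma})$, because $m-1+2/(m+2)=1/\gamma$. □

*Proof for (b).* Now put $Q=R^{1/3}$. For each reduced fraction $r/q$ with $1\le q\le Q$ and $|r|\le(T+1)q$, define
$$K=R/q^2,\quad \bar s=\max\{Q,K/1024\},\quad H(s)=\min\{s,\sqrt{R/q}\},\quad D(s)=H(s)\sqrt{s/K}.$$
We have $\bar s\le K$. For $s\ge Q$ we have $H(s)\ge Q$ and $D(s)\ge q$.

For an integer $j$, the integer points on the line $qy-rs=j$ have abscissae spaced $q$ apart. Let $s_0=Q$ and $s_{i+1}=s_i+D(s_i)$. Place in $Y_R$:

- for each $i$ with $s_i<\bar s$, an integer point on each of the lines $j=\pm2$ with abscissa in $[s_{i+1},s_{i+1}+q]$;
- an integer point on each of the lines $j=\pm11$ with abscissa in $[\bar s,\bar s+q]$.

All these points have size $O(R)$. Since $D$ is increasing, every interval $[s,s+2D(s)]$ with $Q\le s<\bar s$ contains the abscissa of a chosen point on each of the lines $j=\pm2$.

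For $s\le K$ we have $D(s)\le s$ and $D(2s)\le3D(s)$. So the number of indices $i$ used is at most
$$3\int_Q^{2K}\frac{ds}{D(s)}=O\big(\sqrt{K/Q}+K\sqrt{q/R}\big)=O\big((Q/q)^{3/2}\big).$$
There are $O(q)$ fractions with denominator $q$. The total number of points is thus $O(Q^2)=O(R^{2/3})$, as required.

Given $\zeta$, Dirichlet's approximation theorem supplies one of our fractions with $|q\zeta'(0)-r|\le1/Q$. Put $\phi(s)=q\zeta(s)-rs$. Then $|\phi''|\le q/R$, and $|\phi|\le3/2$ on $[0,Q]$. A point of line $j$ has $y-\zeta(s)=(j-\phi(s))/q$. It therefore suffices to find a chosen point with
$$0\le\sigma(j-\phi(s))\le C\sqrt{s/K}. \tag{4.2}$$

Suppose that $s\ge Q$ and $|\phi|\le3$ on $[0,s]$, and write $H=H(s)$. The mean value theorem on $[s-H,s]$, together with $|\phi''|\le H^{-2}$, gives $|\phi'(s)|\le7/H$. Consequently
$$|\phi(s+v)-\phi(s)|\le7v/H+v^2/(2H^2),\qquad v\ge0. \tag{4.3}$$

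If $|\phi|\le3$ on $[0,\bar s]$, then (4.3) gives $|\phi|\le11$ on $[\bar s,\bar s+q]$. The chosen point on the line $j=11\sigma$ satisfies (4.2), since $\bar s\ge K/1024$.

Otherwise $|\phi|$ first reaches 3 at some $\hat s\in(Q,\bar s)$, and $\bar s=K/1024$. By symmetry assume $\phi(\hat s)=3$. Put $V(s)=16\sqrt{s/K}$, which is at most $1/2$ on $[Q,\hat s]$. By continuity there is $s\in[Q,\hat s]$ with $\phi(s)+\sigma V(s)=2$. By (4.3), $\phi$ differs from $\phi(s)$ by at most $V(s)$ on $[s,s+2D(s)]$. On this interval $0\le\sigma(2-\phi)\le2V(s)$. Hence a chosen point on the line $j=2$ satisfies (4.2). □

### 4.2. No smaller set suffices

A much smaller set misses most straight lines.

**PROPOSITION 4.2.** *Let $Y\subset\mathbb Z\times\mathbb Z^m$ have at most $N$ elements, where $N\ge1$, and let $h>0$. The set of $t\in[0,1]^m$ for which some $(s,y)\in Y$ satisfies $\|y-st\|^2<hs$ has measure at most $C(hN^\gamma)^{m/2}$, where $C$ depends only on $m$.*

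*Proof.* We may assume $h\le1$. A pair $(s,y)$ contributes only if $s\ge1$ and $\|y\|_\infty\le2s$, so at most $(5s)^m$ pairs contribute for each $s$. Each contributes a subset of a ball of radius $\sqrt{h/s}$. Splitting at $K=N^{1/(m+1)}$ bounds the measure by
$$2^mh^{m/2}\Big(\sum_{1\le s\le K}5^ms^{m/2}+NK^{-m/2}\Big)\le Ch^{m/2}K^{(m+2)/2}=C(hN^\gamma)^{m/2}.\qquad\square$$

## 5. Analysis

### 5.1. The number of directions and stationarity

For a parameter $R\ge1$ we use the following condition.

**H.** *At least one of these holds: $\Delta R^2\le1$; $m=1$; $c$ is affine.*

At an $L$-regular point define the reduced gradient
$$g=\nabla f-A^TA_J^{-T}\nabla_Jf.$$
Then $g_J=0$ and $\chi(x)\le\|P(x,g)\|$.

**PROPOSITION 5.1.** *For every $R\ge1$ there is a pattern $\Gamma_R$, depending only on $n$, $m$, $L$, and $R$, with at most $CR^{1/\gamma}$ directions, all of length at most $CR$, that has the following property. If $\mu\le R^{-2}$, condition H holds, and the poll at an $L$-regular point $x$ is unsuccessful, then*
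$$\|P(x,g)\|\le C\frac{\Delta}{\mu R}.$$

*Proof.* Within a small distance of $x$ in $B$ we have $\|A_J^{-1}\|\le2L$. In that neighborhood, for $j\notin J$, consider the level curve of $c$ given by
$$X(s)=x+\Delta\,(se_j+\zeta(s)),\qquad\zeta'(s)=-(A_J^{-1}Ae_j)(X(s)),\qquad\zeta(0)=0,$$
where $\zeta$ occupies the coordinates $J$. There is $T=T(n,L)\ge1$ such that $\|\zeta'\|\le T$ and $\|\zeta''\|\le T\Delta$ while $X$ stays in the neighborhood.

Take $Y_R$ and $C_1$ from Proposition 4.1 for this $T$. Let $\Gamma_R$ consist of all the $\pm e_i$ and all vectors $\pm se_j+y$. Here $(s,y)\in Y_R$, the vector $y$ occupies any set of $m$ coordinates, and $j$ is any other coordinate. This pattern has the stated size and length.

Put $\varepsilon=\Delta/(\mu R)$. Since $\|g\|\le C$, we may assume that $\varepsilon$ is small. Then $\Delta R=\varepsilon\mu R^2\le\varepsilon$ is small too, and (3.2) applies.

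Fix $j\notin J$ with $u_j-x_j\ge C_1\Delta R$. The curve $X$ exists and stays in the neighborhood for $0\le s\le C_1R$. Extend $\zeta$ beyond this interval with constant second derivative. By H, case (a) or case (b) of Proposition 4.1 applies; for (b) we use $T\Delta R\le1$.

Choose signs with $\sigma_i\,\partial_i\Phi(x)\le0$ for $i\in J$. Take $(s,y)$ as in (4.1), and put $z=y-\zeta(s)$ and $p=se_j+y$. Then
$$\nabla\Phi(x)^Tz\le0,\qquad\|z\|^2\le Cs/R\le C,\qquad x+\Delta p=X(s)+\Delta z\in U.$$
Because $c$ is constant along $X$,
$$\Phi(X(s))-\Phi(x)=f(X(s))-f(x)\le\Delta sg_j+C\Delta^2s^2.$$
For the same reason, $\nabla\Phi(X(s))=\nabla f(X(s))+A(X(s))^TS\tilde c(x)/\mu$. By (3.2),
$$\|\nabla\Phi(X(s))-\nabla\Phi(x)\|\le C\Delta s\,(1+\Delta/\mu).$$
Expand $\Phi$ about $X(s)$, and use (2.1) and the Hessian bound in (3.2). This gives
$$0\le\Phi(x+\Delta p)-\Phi(x)\le\Delta sg_j+C\Delta^2s^2+C\Delta^2s\Big(1+\frac\Delta\mu\Big)+C\frac{\Delta^2s}{\mu R}.$$
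Divide by $\Delta s$. Since $\Delta^2/\mu=\varepsilon\Delta R$, we obtain
$$-g_j\le C(\Delta R+\Delta^2/\mu+\varepsilon)\le C\varepsilon.$$

For the remaining $j\notin J$ we have $u_j-x_j\le C_1\varepsilon$. The direction $-e_j$ is treated in the same way, and (3.1) completes the proof. □

**THEOREM 5.2.** *Let $N\ge2n$, $d^*\ge1$, and $0<\mu\le1$, and define $R_*$ by (1.2). Consider patterns with at most $N$ directions, each of length at most $d^*$.*

*(i) There is such a pattern, independent of $\Delta$ and of the problem, for which every unsuccessful poll at an $L$-regular point satisfies*
$$\chi(x)\le C\min\Big\{1,\frac\Delta{\mu R_*}\Big\},$$
*provided that H holds with $R=R_*$. This is always so when $\Delta\le\mu$.*

*(ii) For every such pattern and every $\Delta>0$, there are a convex quadratic program, a multiplier estimate, and a feasible $L$-regular point at which the poll is unsuccessful and*
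$$\chi(x)\ge C^{-1}\min\Big\{1,\frac\Delta{\mu R_*}\Big\}.$$

*Proof.* (i) Put $R=R_*/C_2$ with $C_2\ge1$ a large constant. If $R\ge1$, then $\Gamma_R$ has at most $R_*^{1/\gamma}\le N$ directions, of length at most $R_*\le d^*$, and Proposition 5.1 applies. If $R<1$, use the coordinate directions and Lemma 3.1. In both cases we also have $\chi(x)\le L$.

(ii) Given $h>0$, $w\in\mathbb R^m$, $\vartheta\in\{0,1\}$, and a $C^2$ curve $\zeta:\mathbb R\to\mathbb R^m$ with $\zeta(0)=0$, put $\varepsilon=h\Delta/(2\mu)$ and
$$f(x)=-\varepsilon x_1+\tfrac\vartheta2x_1^2,\qquad c_i(x)=x_{i+1}-\Delta\,\zeta_i(x_1/\Delta),\qquad B=[-1,1]^n. \tag{5.1}$$
Take $S=I$ and $\lambda=-\Delta w/\mu$.

Suppose that $\varepsilon\le1$, $|\zeta_i'|\le1$, and $|\zeta_i''|\le\Delta$. Then the origin is feasible and $L$-regular. Every vector $v=\nabla f(0)+A(0)^T\nu$ has inner product $-\varepsilon$ with the tangent $(1,\zeta'(0),0)$. Also $\|P(0,v)\|\ge\min\{1,\|v\|\}$. Hence
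$$\chi(0)\ge\varepsilon/\sqrt{m+1}. \tag{5.2}$$
For a direction $p$, write $s=p_1$ and $y=(p_2,\dots,p_{m+1})$. Then
$$\frac{2\mu}{\Delta^2}\big(\Phi(\Delta p)-\Phi(0)\big)=\|y-\zeta(s)-w\|^2-\|w\|^2-hs+\vartheta\mu s^2. \tag{5.3}$$

Let $R=\max\{R_*,\Delta/\mu\}$ and $\zeta(s)=st$ with $t\in[0,1]^m$. By (5.2), it suffices to make (5.3) nonnegative on the pattern with $h=\kappa/R$, for a constant $\kappa\in(0,1]$.

If $R_*=N^\gamma$, take $w=0$ and $\vartheta=0$. For small $\kappa$, Proposition 4.2 shows that the suitable $t$ fill at least half of $[0,1]^m$.

Otherwise $R\ge d^*$ or $R\ge\mu^{-1/2}$. Take $\kappa=1/8$, $\vartheta=1$, $w=e_1/4$, and $t=e_1/(4R)$. If $|s|\le R$, then $1/4+s/(4R)\in[0,1/2]$, so
$$\|y-st-w\|^2\ge\Big(\frac14+\frac s{4R}\Big)^2\ge\frac1{16}+\frac s{8R}, \tag{5.4}$$
and (5.3) is nonnegative. A direction with $|s|>R$ can occur only if $R\ge\mu^{-1/2}$. In that case (5.3) is at least $(s/R)^2-|s|/(8R)-1/16>0$. □

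The lower bound in $N$ extends to procedures that choose integer directions one at a time, possibly at random, and learn only whether each trial point improves on $x$. Until the first success, their choices do not depend on $t$. On the first example, with $t$ uniform, they succeed within $N$ trials with probability at most $C(hN^\gamma)^{m/2}$.

The gain concerns the point $x$ and not the Hestenes–Powell multiplier of Step 2. In the second example with $R\ge\mu^{-1/2}$, every integer direction fails, while $\nabla\Phi(0)$ has a component of size $\Delta/(4\mu)$. So for $\Delta\le\mu$, no pattern improves the order of the bound on $\|P(x,\nabla\Phi)\|$ in [14].

Finally, suppose that the variables have a fixed small resolution $\Delta$ and that $\lambda$ is bounded. For $1\le R\le\Delta^{-1/3}$, take $\mu=\sqrt{\Delta/R}$. By (3.2) and Proposition 5.1, an unsuccessful poll with $\Gamma_R$ at a regular point gives $\chi(x)+\|c(x)\|=O(\sqrt{\Delta/R})$. With one constraint, $O(\Delta^{-2/9})$ directions thus improve the guarantee from $O(\Delta^{1/2})$ to $O(\Delta^{2/3})$.

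### 5.2. Convergence results

We now set $\theta\equiv1$ and $\alpha_\omega=a<1$. After each reduction of $\mu$, the mesh tolerance is then of order $\mu^a$, which is much larger than $\mu$. To compensate, we let the pattern $\Gamma(\mu)$ depend on $\mu$. A limit point $x^*$ is *regular* if the columns of $A(x^*)$ for the variables strictly between their bounds have rank $m$. This follows from assumption AS3 of [14].

**THEOREM 5.3.** *Consider the method of Section 2 with $\theta\equiv1$ and $\alpha_\omega=a\in(1/2,1)$.*

*(i) Let $b>(1-a)/\gamma$. There are patterns $\Gamma(\mu)$ with $O(\mu^{-b})$ directions, depending only on $n$, $m$, $a$, $b$, and $\mu$, with the following property. Suppose that $f$ and $c$ are $C^2$, and that $a>2/3$, or $m=1$, or $c$ is affine. Then in every run, every regular limit point of $\{x^{(k)}\}$ is a KKT point of (1.1).*

*(ii) Let $b<(1-a)/\gamma$ and $n=m+1$. Let $\Gamma(\mu)$ be any patterns that contain the coordinate directions and have $O(\mu^{-b})$ directions. Then there are a linear program with compact feasible set, values of the remaining parameters (with $\alpha_\eta=8$), and a run that converges to a feasible regular point that is not a KKT point.*

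*Proof of (i).* Choose $\rho$ with $1-a<\rho<\min\{b\gamma,1/2\}$. If $a>2/3$, require also that $\rho<a/2$. Put $R=\mu^{-\rho}$.

The pattern $\Gamma_R$ depends on $L$, which is unknown. Let $\Gamma(\mu)$ be the union of the coordinate directions and of the patterns $\Gamma_R$ for those integers $L\ge m+1$ for which $|\Gamma_R|\le2^{-L}\mu^{-b}$. Then $|\Gamma(\mu)|\le2n+\mu^{-b}$. Since $\rho/\gamma<b$, each fixed $L$ is included once $\mu$ is small enough.

Take a subsequence converging to a regular point $x^*$. Its late members are $L$-regular for one $L$ and one $J$. If Step 3 occurs finitely often, then $\mu$ is eventually constant and $\eta,\omega\to0$. Thus $c(x^*)=0$. Lemma 3.1 gives $\chi(x^{(k)})\to0$ along the subsequence. By R2, multipliers nearly attaining $\chi(x^{(k)})$ are bounded, so $x^*$ is a KKT point.

Otherwise $\mu\to0$. As in [9], $\mu\|\lambda\|\to0$. Indeed, between consecutive executions of Step 3, the quantity $\mu\|\lambda\|$ grows by at most a constant times a geometric sum of tolerances $\eta$. This sum is $O(\mu^{\alpha_\eta})$, and Step 3 then multiplies $\mu\|\lambda\|$ by $\tau<1$. So (3.2) gives $c(x^*)=0$.

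The last poll of each inner iteration has $\Delta\le\omega_0\mu^a$. Hence H eventually holds, and
$$\frac\Delta{\mu R}\le\omega_0\,\mu^{a+\rho-1}\to0.$$
Proposition 5.1 and the continuity of $g$ give $P(x^*,g(x^*))=0$. □

*Proof of (ii).* Take $\mu_0=\gamma_1=\tau=8^{-1/a}$, $\omega_0=1$, $S=I$, and $\lambda=0$. We construct a run that always executes Step 3. Outer iteration $k\ge0$ will use
$$\mu_k=\tau^{k+1},\qquad\Delta_k=\mu_k^a=8^{-(k+1)},\qquad\Gamma^{(k)}=\Gamma(\mu_k).$$
The mesh size is kept after a success and divided by 8 after an unsuccessful poll.

Choose $\rho$ with $b\gamma<\rho<1-a$. Apply Proposition 4.2 to $\Gamma^{(k)}\cup-\Gamma^{(k)}$ with $h=\kappa\mu_k^\rho$. The resulting measures have a sum over $k$ that tends to zero with $\kappa$. So for almost every $t\in[0,1]^m$ there is $\kappa\in(0,1]$ such that $z(p)=y-st$ satisfies
$$\|z(p)\|^2\ge\kappa\mu_k^\rho\max\{|s|,1\}\quad\text{for all }k\text{ and all }p=(s,y)\in\Gamma^{(k)}. \tag{5.5}$$
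(For $s=0$ this is trivial.) Fix such $t$ and $\kappa$, and define the nonincreasing sequence
$$D_k=\min\{\Delta_i\|z(p)\|:\ i\le k,\ p\in\Gamma^{(i)}\}.$$
By (5.5) and the presence of the coordinate directions,
$$\sqrt\kappa\,\Delta_k^2\le D_k\le\Delta_k.$$

Call $k\ge1$ a *drop* if $D_k\le D_{k-1}/4$. If there is no drop in $(k,k']$, then
$$8^{-(k'-k)}\Delta_k\ge D_{k'}\ge4^{-(k'-k)}\sqrt\kappa\,\Delta_k^2,$$
and so $\Delta_{k'}\ge\kappa^{3/2}\Delta_k^4$. Hence there is a first drop $k^+>k$, and
$$D_{k^+}\ge\kappa^{7/2}\Delta_k^8/64. \tag{5.6}$$

Let $k_1<k_2<\cdots$ be the drops. Choose $p_j\in\Gamma^{(k_j)}$ so that $v_j=\Delta_{k_j}z(p_j)$ has norm $D_{k_j}$. Then $\|v_{j+1}\|\le\|v_j\|/4$. Define
$$f(x)=-\frac\kappa7x_1,\qquad c(x)=(x_2,\dots,x_{m+1})-x_1t-\sum_{j\ge1}v_j,\qquad X_j=\sum_{i\le j}\Delta_{k_i}p_i.$$
Since $\|z(p_j)\|\le1$, (5.5) gives $\Delta_{k_j}\|p_j\|\le C\mu_{k_j}^{a-\rho}/\kappa$. As $\rho<a$, the points $X_j$ converge to a point $x^*$. Bound $x_1$ by a finite interval whose interior contains the first coordinates of $x^*$ and of all the $X_j$. Leave the other variables free.

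The run starts at $X_0=0$. It takes the step $\Delta_{k_j}p_j$ in outer iteration $k_j$, and it takes no other steps. We check that this is admissible.

Put $k_0=0$ and let $k_j\le k<k_{j+1}$. Since $c(X_j)=-\sum_{i>j}v_i$,
$$\tfrac23D_{k^+}\le\|c(X_j)\|\le\tfrac43D_{k^+}\le\tfrac13D_k.$$
Let $p=(s,y)\in\pm\Gamma^{(k)}$ and $v=\Delta_kz(p)$. Then $\|v\|\ge D_k$, so
$$\|c(X_j)+v\|^2-\|c(X_j)\|^2\ge\|v\|^2/3.$$
By (5.5) and $a+\rho<1$, we also have $\kappa\Delta_k|s|\le\|v\|^2/\mu_k$. Therefore
$$\Phi(X_j+\Delta_kp)-\Phi(X_j)\ge\Big(\frac16-\frac17\Big)\frac{\|v\|^2}{\mu_k}>0.$$
Thus the poll at $X_j$ is unsuccessful. For $j\ge1$, taking $k=k_j$ and $p=-p_j$ shows that the step from $X_{j-1}$ to $X_j$ decreases $\Phi$.

Finally, take $\eta_0=\kappa^4/100$ and $\alpha_\eta=8$. By (5.6), $\|c(X_j)\|>\eta_0\mu_k^8$, so Step 3 is always executed. The limit $x^*$ is feasible and regular. It is not a KKT point, because $(1,t)$ is a feasible descent direction there. □

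The basic convergence theorem of [14] covers all admissible parameters and polling orders. Part (ii) rules out a theorem of that generality below the threshold. It does not say that every implementation fails.

## 6. Several nonlinear constraints on a coarse mesh

Condition H restricts $\Delta$ only when $m\ge2$ and $c$ is nonlinear. Some restriction is necessary in that case. A curve in three or more dimensions can avoid the lattice by keeping one coordinate away from the integers while it moves the others.

**PROPOSITION 6.1.** *Let $m\ge2$. There is a constant $\kappa>0$ with the following property. If $R\ge1$, $\Delta\le\min\{1/R,\mu R\}$, and $|\Gamma|<\lfloor\kappa\Delta R^2\rfloor^m$, then for some problem and multiplier estimate the poll is unsuccessful at a feasible $L$-regular point with $\chi(x)\ge C^{-1}\Delta/(\mu R)$.*

*Proof.* Fix $C^2$ functions $\psi_1,\psi_2$ on $\mathbb R$, with bounded first and second derivatives, such that

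- $\psi_1=0$ on $(-\infty,1/2]$;
- $\psi_2=0$ on $(-\infty,0]$ and $\psi_2=1$ on $[1/2,1]$;
- $\psi_1(v)\ge v/2$ and $\psi_2(v)\ge v/2$ for $v\ge1$.

For each $k\in\{1,\dots,\lfloor\kappa\Delta R^2\rfloor\}^m$ define
$$\zeta_1(s)=\frac s{4R}+3k_1\psi_1(s/R),\qquad\zeta_i(s)=\big(3k_i+\tfrac12\big)\psi_2(s/R)\quad(i\ge2).$$
For small $\kappa$ we have $|\zeta_i'|\le1$ and $|\zeta_i''|\le\Delta$. Use (5.1) with $\vartheta=0$, $w=e_1/4$, and $h=1/(8R)$. By (5.3), a direction succeeds only if
$$\|y-\zeta(s)-w\|^2<\frac1{16}+\frac s{8R}. \tag{6.1}$$

For $s<-R/2$ the right side of (6.1) is negative. For $|s|\le R/2$ the first coordinate excludes (6.1), as in (5.4). For $R/2\le s\le R$ the second coordinate contributes at least $1/4$ to the left side, which again excludes it.

For $s>R$, (6.1) places $y$ within $s/(2R)$ of $\zeta(s)+w$, while distinct curves are at least $3s/(2R)$ apart. Each direction therefore succeeds for at most one $k$. For some $k$ the poll is unsuccessful, and (5.2) applies. □

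To see the effect, let $\Delta=\mu^a$ and $R=\mu^{a-1}$, with $1/2<a<(m+3)/(2m+5)$. We can then choose $b$ with $(1-a)/\gamma<b<m(2-3a)$. As $\mu\to0$, Proposition 6.1 keeps the worst-case residual bounded away from zero for all patterns with at most $N=\mu^{-b}$ directions. The bound of Theorem 5.2(i), with $d^*=\mu^{-1/2}$, would tend to zero. So H cannot simply be dropped from that theorem.

## 7. Conclusion

For $\Delta\le\mu\le1$ and at regular points, improving the KKT stationarity guarantee of augmented Lagrangian pattern search by a factor $R\le\mu^{-1/2}$ takes on the order of $R^{m(m+1)/(m+2)}$ integer directions, the longest of length on the order of $R$. Both orders are necessary, and one pattern attains both. The exponent depends on the number of constraints and not on the number of variables.

We have not determined the optimal count for two or more nonlinear constraints when $\Delta R^2$ is large. In particular, the threshold of Theorem 5.3 for such problems remains open when $1/2<a\le2/3$, and Section 6 shows that curvature changes the underlying stationarity bound in part of that range. We have also not optimized the dependence of the constants on $n$.
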